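# Sharp Limits on Selection Among Gibbs Sweeps in Hidden Potts Models With Application to the ESE Procedure

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exploration/selection/estimation (ESE) procedure segments an image by running Gibbs sweeps at a fixed temperature and selecting the fittest results. We determine how much selection of this kind can achieve. Consider a hidden Potts model on $N$ pixels with fixed parameters, and any rule that chooses the starting points of $M$ sweeps. Let $\kappa=N/\log M\ge4$. For every image, fitness function, and interaction strength $\beta$, the following holds with high probability: each solution descended from at least $\sqrt\kappa$ sweeps is matched in fitness by a posterior sample with probability at least $\exp(-CN/\log\kappa)$. The order of this exponent is optimal. For $\beta\ge1$ and $N^C\le M\le e^{N/C}$, we construct a two-class image, a fitness function, and a selection rule that attain it. The upper bound rests on a pointwise estimate that needs no mixing assumption: after $T$ sweeps from any start, the density with respect to the posterior is at most $\exp(CN/\log T)$. For bounded Lipschitz log-likelihoods, we prove an averaged bound that permits re-estimation of the parameters. For such likelihoods and $\beta\ge1$, we also show that the complete ESE procedure needs $e^{\Theta(N)}$ explorations to find an optimum, unless its initial segmentation or a one-class segmentation is optimal.**

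***Index Terms*—Entropy factorization, exploration/selection (E/S) algorithm, Gibbs sampler, hidden Markov random field (HMRF), image segmentation, lower bounds, metastability.**

## I. Introduction

BAYESIAN segmentation with a hidden Markov random field (HMRF) leads to the minimization of an energy over all labelings of an image. Simulated annealing [2] does this by cooling the Gibbs sampler. Destrempes, Mignotte, and Angers [1] proposed the exploration/selection/estimation (ESE) procedure, in which the sampler is never cooled. New solutions are single sweeps for the posterior distribution, and the optimization is left to selection. Global constraints, such as a penalty on the number of regions, act only through selection.

The convergence of the procedure is derived in [1] from the theory of the exploration/selection algorithm [3], [4]. The required population size and schedule do not depend on the image. That theory fixes the image and lets time tend to infinity, and it is noted in [1] that the constants in the available rate are not known explicitly. It is therefore natural to ask what selection achieves on a large image, and whether a better rule could achieve more.

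Several lines of work bear on this question. Selection among copies of a random process can bring large gains [5]. Lower bounds for evolutionary algorithms have been obtained from family trees, for bitwise mutation [6], [7]. Lower bounds for the Metropolis process and simulated annealing are known on particular families of instances [8]. For lattice dynamics, Holley [9] showed that the free energy per site decreases, with no mixing assumption. Local stationarity [10] gives quantitative information on slowly mixing chains. These two results concern a chain without selection and do not control the exponentially unlikely trajectories that selection can exploit. Entropy factorization holds with a bounded constant under strong spatial mixing [12], and Blanca and Rafid [14] recently deduced optimal mixing of the systematic scan from approximate tensorization of entropy. Such hypotheses fail for some images at the value $\beta=1$ used in [1].

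In this paper, we find the largest possible effect of selection, up to a constant in the exponent. We measure a solution by the number of independent posterior samples needed to match its fitness. With fixed parameters, and for solutions with a long enough ancestry, $M$ sweeps are worth at most
$$\exp\left(\frac{CN}{\log(N/\log M)}\right)$$
samples (Theorem 2). For $\beta\ge1$ and $N^C\le M\le e^{N/C}$, a suitable image, fitness function, and rule attain this order (Theorem 3). Thus, polynomially many sweeps can be worth $\exp(cN/\log N)$ samples. Nevertheless, no subexponential number of sweeps lowers the energy of such solutions further than a vanishing amount of cooling would, up to $o(N)$ (Corollary 1).

The main tool is a sharp pointwise bound on the transition kernel (Theorem 1). To our knowledge, these three theorems are new. Their proofs borrow the union bound over lines of descent from [6], [7], tensorization from [12], recursion over separators from [13], and the perturbation argument of [15]. The example builds on the classical bottleneck of the low-temperature Ising model [11], [16].

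Section II contains the upper bounds, and Section III the example. Section IV treats the estimation step and the omission of classes. Two technical propositions are proved in the Appendices.

## II. Selection Among Gibbs Sweeps

### A. Models Considered

Let $G$ be a rectangle of $N$ pixels with the 8-neighbor structure, and let $\Lambda$ be a set of $K$ labels. For $x\in\Lambda^G$, let $U(x)\le4N$ be the number of neighboring pairs with different labels. Let $\ell_s(e,\phi)$ be the negative log-likelihood of the observation at $s$ under the label $e$ and the parameter $\phi$. For $\beta>0$, the Gibbs energy is
$$H_\phi(x)=\sum_s\ell_s(x_s,\phi)+\beta U(x).$$

Given a nonempty set $v\subset\Lambda$ of allowed classes, let $w_s$ be the probability vector on $v$ proportional to $e^{-\ell_s(\cdot,\phi)}$. Put $w=\bigotimes_s w_s$, and let $\mathcal X$ be its support. The posterior distribution is $\pi(x)\propto w(x)e^{-\beta U(x)}$. In particular, $\pi\ge e^{-4\beta N}w$.

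A *sweep* visits the pixels in a fixed order. At $s$, it draws the label $e$ with probability proportional to $w_s(e)e^{-\beta n_s(e)}$, where $n_s(e)$ counts the neighbors whose current label differs from $e$. Its kernel $P$ satisfies $\pi P=\pi$ and
$$P(x,x')=w(x')\exp\Big(\sum_s a_s(x,x')\Big),\qquad |a_s|\le8\beta, \tag{1}$$
where $a_s$ depends only on the labels in the $3\times3$ window centered at $s$.

The letters $c,C$ denote positive constants that may change from line to line. Outside Section IV, they depend only on $\beta$ unless stated otherwise. They do not depend on $K$ or on the image.

### B. Searches and the Value of a Solution

A *search* with budget $M\ge2$ produces outputs $x^1,\dots,x^M$. At step $i$, it chooses $(\phi,v)$ and a *parent*, by any randomized rule based on the image and the past. It then draws $x^i$ by one sweep from the parent, with fresh randomness. The parent is either an earlier output or an arbitrary labeling, called a *root*. Roots have *depth* zero, and the depth of an output is one more than that of its parent.

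The ESE procedure is a search, whatever its population size and schedule, with $M$ the number of explorations. Until Section IV, we keep $(\phi,v)$ fixed.

Fix any fitness function $f:\Lambda^G\to\mathbb R$, to be minimized. It may depend on the image and may include global constraints. The *value* of $x\in\mathcal X$ is
$$I(x)=-\log\pi\{x':f(x')\le f(x)\}.$$
Thus, $e^{I(x)}$ is the expected number of independent posterior samples needed to do as well as $x$. The definition gives
$$\pi\{I\ge a\}\le e^{-a},\qquad a\ge0. \tag{2}$$
In particular, the best of $M$ independent samples has value at most $\log M+a$ with probability at least $1-e^{-a}$.

### C. A Pointwise Bound for the Gibbs Sampler

We write $D(\cdot\|\cdot)$ for relative entropy and put $\Pi(x,x')=\pi(x)P(x,x')$. Let $Q$ be a law on $\mathcal X^2$ with marginals $\mu$ and $\mu'$. Its *cost*
$$F(Q)=\sum_{x,x'}Q(x,x')\log\frac{Q(x,x')}{\mu(x)P(x,x')}$$
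measures how far its transition is from a sweep. Since $D(Q\|\Pi)=D(\mu\|\pi)+F(Q)$, we may define
$$\begin{aligned}\Delta(Q)&=2D(Q\|\Pi)-D(\mu\|\pi)-D(\mu'\|\pi)\\&=2F(Q)+D(\mu\|\pi)-D(\mu'\|\pi).\end{aligned} \tag{3}$$
Both $D(\mu\|\pi)$ and $D(\mu'\|\pi)$ are at most $D(Q\|\Pi)$.

*Proposition 1:* Let $b=12\beta$. For every $Q$ and every integer $L\ge4$,
$$D(Q\|\Pi)\le\frac{80bN}{L}+2e^{128bL}\Delta(Q).$$

*Proof:* See Appendix I. ∎

We use the proposition in the following form. Let $Q_1,\dots,Q_n$ be laws of pairs, each with its own weights $w$ and corresponding $\Pi_t$. Taking $L=\max\{4,\lfloor\log(n+1)/(256b)\rfloor\}$ gives
$$\sum_t\Delta(Q_t)\le C_0N\quad\Longrightarrow\quad\frac1n\sum_tD(Q_t\|\Pi_t)\le\frac{CN}{\log(n+1)}, \tag{4}$$
where $C$ depends on $\beta$ and $C_0$.

*Theorem 1:* For all $T\ge2$, $x\in\Lambda^G$, and $z\in\mathcal X$,
$$P^T(x,z)\le\pi(z)\exp\left(\frac{CN}{\log T}\right).$$

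*Proof:* By (1), $P^T(x,z)\le e^{12\beta N}\pi(z)$, so we may assume $T\ge3$. Let $(X_0,\dots,X_T)$ be the chain started at $x$ and conditioned on $X_T=z$. Let $\mu_t$ be the law of $X_t$, and $Q_t$ that of $(X_t,X_{t+1})$.

For $t<T$, put $g_t(u)=P^{T-t}(u,z)/w(z)$. By (1), $|\log g_t|\le8\beta N$. For $t\le T-2$, the conditioned chain has transitions $P(u,u')g_{t+1}(u')/g_t(u)$. The costs therefore telescope:
$$\sum_{t=1}^{T-2}F(Q_t)=E\log g_{T-1}(X_{T-1})-E\log g_1(X_1)\le16\beta N.$$
Moreover,
$$\mu_1(u)=P(x,u)\frac{g_1(u)}{g_0(x)}\le e^{28\beta N}\pi(u).$$
Summing (3) gives $\sum_{t=1}^{T-2}\Delta(Q_t)\le60\beta N$. By (4), there is $t\in\{1,\dots,T-2\}$ with $D(\mu_t\|\pi)\le CN/\log T$.

For this $t$, put
$$r=\frac{P^T(x,z)}{\pi(z)},\qquad h(u)=\frac{P^t(x,u)}{\pi(u)},\qquad h'(u)=\frac{P^{T-t}(u,z)}{\pi(z)}.$$
Both $h$ and $h'$ are probability densities with respect to $\pi$, the second because $\pi P=\pi$. Hence, $E_{\mu_t}\log h$ and $E_{\mu_t}\log h'$ are each at most $D(\mu_t\|\pi)$. Since $\mu_t/\pi=hh'/r$,
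$$\log r=E_{\mu_t}\log h+E_{\mu_t}\log h'-D(\mu_t\|\pi)\le D(\mu_t\|\pi).$$
This proves the theorem. ∎

### D. A Bound for Every Selection Rule

*Lemma 1:* Fix steps $i_1<\dots<i_T$, kernels $P_1,\dots,P_T$, a number $\eta\ge1$, and a set $\mathcal E$ of sequences of $T$ labelings. Let $\mathcal R_x$ be the law of $(X_1,\dots,X_T)$ for the chain started at $X_0=x$ with these kernels. In any search, the probability that the following three conditions hold is at most $\eta^T\max_x\mathcal R_x(\mathcal E)$:

1) $x^{i_j}$ is the parent of $x^{i_{j+1}}$ for each $j<T$;
2) the kernel used at step $i_j$ is at most $\eta P_j$, entrywise, for each $j$;
3) $(x^{i_1},\dots,x^{i_T})\in\mathcal E$.

*Proof:* Let $J_j$ be the indicator that the conditions on parents and kernels hold at steps $i_1,\dots,i_j$. It is determined before $x^{i_j}$ is drawn. Let $h_j$ be the probability that $(x^{i_1},\dots,x^{i_j})$, continued with $P_{j+1},\dots,P_T$, belongs to $\mathcal E$. Conditioning on the past gives
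$$E[J_1h_1]\le\eta\max_x\mathcal R_x(\mathcal E),\qquad E[J_{j+1}h_{j+1}]\le\eta E[J_jh_j].$$
The probability in question is $E[J_Th_T]$. ∎

*Theorem 2:* Consider any search with budget $M$ and fixed $(\phi,v)$.

(a) For $T\ge2$ and $A\subset\mathcal X$, the probability that some output of depth at least $T$ belongs to $A$ is at most
$$\pi(A)\exp\left(T\log M+\frac{CN}{\log T}\right).$$

(b) Suppose that $\kappa=N/\log M\ge4$. With probability at least $1-e^{-N/\log\kappa}$, every output $x$ of depth at least $\sqrt\kappa$ satisfies
$$I(x)\le\frac{CN}{\log\kappa}.$$

*Proof:* An output of depth at least $T$ ends a line of $T$ outputs. There are at most $M^T$ choices for their indices. Lemma 1 with $\eta=1$ and Theorem 1 give (a).

Take $T=\lceil\sqrt\kappa\rceil$. Then $T\log M\le2N/\sqrt\kappa\le2N/\log\kappa$, so the bound in (a) is at most
$$\pi(A)\exp(C'N/\log\kappa). \tag{5}$$
Apply this and (2) to $A=\{I\ge(C'+1)N/\log\kappa\}$. ∎

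Some condition on depth is needed because the roots are arbitrary; see Theorem 3(b).

For the next statement, write $H=H_\phi$. Let $\bar H(\gamma)$ be the mean of $H$ under the law proportional to $e^{-\gamma H}$ on $\mathcal X$. The posterior corresponds to $\gamma=1$, and the minimum of $H$ to $\gamma\to\infty$.

*Corollary 1:* In the setting of Theorem 2(b), put $\delta=(\log\kappa)^{-1/2}$. With probability at least $1-2e^{-N/\log\kappa}$, every output $x$ of depth at least $\sqrt\kappa$ satisfies
$$\bar H(1+\delta)-C\delta N\le H(x)\le\bar H(1-\delta)+C\delta N.$$

*Proof:* The function $\bar H$ is nonincreasing, so
$$\log E_\pi e^{-\delta H}=-\int_1^{1+\delta}\bar H(\gamma)\,d\gamma\le-\delta\bar H(1+\delta).$$
Markov's inequality gives $\pi\{H<\bar H(1+\delta)-a\}\le e^{-\delta a}$. Likewise, $\pi\{H>\bar H(1-\delta)+a\}\le e^{-\delta a}$. Take $a=(C'+1)\delta N$ and use (5). ∎

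If $M=e^{o(N)}$, then $\delta\to0$. On the scale of the energy per pixel, selection then does no more for these outputs than a vanishing change of temperature.

## III. An Image That Attains the Bounds

*Theorem 3:* Let $\beta\ge1$, let $G$ be a square, and let $\Lambda=v=\{0,1\}$. There are constants $c,C$ with the following properties.

(a) If $M\ge2$ and $N^C\le M\le e^{N/C}$, there are an image with positive likelihoods, a fitness function, and a search with budget $M$ such that the following holds. From any single root, with probability at least $3/4$, the search produces an output $x$ of depth at least $\sqrt\kappa$ with
$$I(x)\ge\frac{cN}{\log\kappa}.$$
The fitness is the area occupied by class 1 within a fixed set of pixels.

(b) If $C\le T\le e^{\sqrt N/C}$, there is an image with positive likelihoods for which
$$\max_{x,z}\frac{P^T(x,z)}{\pi(z)}\ge\exp\left(\frac{cN}{\log T}\right).$$

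The image consists of blocks of side $L$, of order $\log\kappa$. Each block has a phase of probability at most $e^{-cL}$ that persists for at least $e^{cL}$ sweeps. Selection moves the blocks into that phase, one group at a time, and finishes before the first group escapes.

### A. Description of the Image

It suffices to specify the weights. Indeed, if classes 0 and 1 have the Beta densities $2(1-y)$ and $2y$, the observation $y_s\in(0,1)$ gives $w_s(1)=y_s$.

For a labeling $\sigma$ of an $L\times L$ block, let $U(\sigma)$ count the disagreeing pairs inside the block. Let $S(\sigma)$ be the number of ones in its last row. Put $\nu^0\propto e^{-\beta U}$.

*Proposition 2:* There are absolute constants $c_0\in(0,1]$ and $C$ such that, for all $\beta\ge1$ and $L\ge3$,
$$\nu^0\{L/3\le S\le2L/3\}\le Ce^{-c_0L}.$$

*Proof:* See Appendix II. ∎

Let $L$ be a large multiple of 3 with $L+1\le\sqrt N$. Place $q=\lfloor\sqrt N/(L+1)\rfloor^2$ blocks in $G$, no two of them adjacent. Then $N/(16L^2)\le q\le N/L^2$. The other pixels form the *frame*.

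For now, set $w_s(1)=0$ on the frame. We make these weights positive at the end. For a block pixel $s$ with $d_s$ neighbors in the frame, set
$$\frac{w_s(1)}{w_s(0)}=\exp\big(\beta d_s+c_0\mathbf 1\{s\text{ is in the last row of its block}\}\big).$$
The term $\beta d_s$ cancels the influence of the frame. Under $\pi$, the blocks are independent, with law
$$\nu(\sigma)\propto\exp(-\beta U(\sigma)+c_0S(\sigma)).$$
Once the frame is labeled 0, a sweep acts independently on the blocks. We write $\bar P$ for the resulting sweep of a block, whose stationary law is $\nu$.

Let $f$ be the sum of $S$ over all blocks, and put $A=\{f\le2qL/5\}$. Exchanging the two labels in every block multiplies the probability of a labeling in $A$ by at least $e^{c_0qL/5}$. Hence,
$$\pi(A)\le e^{-c_0qL/5}\le e^{-c_0N/(80L)}. \tag{6}$$

### B. Steering One Block

For $1\le j\le L$, let $\bar P_j$ be the sweep that assigns 0 to the pixels of rows $j-1$ and $j$ and updates the others as usual. Row 0 is empty. An ordinary update gives either label with probability at least $e^{-8\beta-2}$. Therefore,
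$$\bar P_j\le e^{C_1L}\bar P,\qquad C_1=16\beta+4. \tag{7}$$

Write $\preceq$ for stochastic order. We use two standard properties of the two-class model [11]. Gibbs updates preserve $\preceq$, and the conditional law given the labels on a set of pixels is increasing in those labels. Put $\Omega=\{S<L/3\}$.

*Lemma 2:* (a) From any start, the law obtained by applying $\bar P_1,\dots,\bar P_L$ in turn is $\preceq\nu(\cdot|\Omega)$.

(b) If $L$ is large and $\mu\preceq\nu(\cdot|\Omega)$, then $\mu\bar P^t(\Omega^c)\le te^{-c_0L/2}$ for all $t\ge0$.

*Proof:* Let $\nu_j$ be the law of rows $1,\dots,j$ under $\nu$, given that row $j$ is zero. We claim that, after $\bar P_j$, the law of these rows is $\preceq\nu_j$. This is clear for $j=1$.

During $\bar P_{j+1}$, row $j$ stays zero. The earlier rows therefore undergo updates that preserve both $\nu_j$ and $\preceq$. At the end, row $j+1$ is also zero. So the law of rows $1,\dots,j+1$ is dominated by $\nu_{j+1}$ conditioned on row $j$ being zero, and hence by $\nu_{j+1}$. This proves the claim. Finally, $\nu_L\preceq\nu(\cdot|\Omega)$, because the latter is a mixture of conditional laws given the last row. This proves (a).

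For (b), the event $\Omega^c$ is increasing, so we may take $\mu=\nu(\cdot|\Omega)$. After each single update, the law is at most $\nu/\nu(\Omega)$ pointwise. To leave $\Omega$, the chain must have $S=L/3$ after one of the $tL$ updates of the last row. By symmetry and Proposition 2, $\nu^0(\Omega)\ge1/3$ for large $L$. The probability of leaving is therefore at most
$$tL\frac{\nu\{S=L/3\}}{\nu(\Omega)}\le tLe^{c_0L/3}\frac{\nu^0\{S=L/3\}}{\nu^0(\Omega)}\le3CtLe^{-2c_0L/3}.$$
For large $L$, this is at most $te^{-c_0L/2}$. ∎

### C. The Selection Rule

*Proof (Theorem 3):* For (a), let $L$ be the least multiple of 3 exceeding $(4/c_0)\log\kappa$, and put $g=\lfloor\log M/(2C_1L)\rfloor$. The hypotheses give $C\le\kappa\le N$ and $\log M\ge C\log N$. If $C$ is large enough, then $L$ is large, $L+1\le\sqrt N$, and $g\ge1$. Divide the blocks into $\lceil q/g\rceil$ groups of at most $g$ blocks. The search is as follows.

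1) **Initialization:** Perform one sweep from the root. This sets the frame to 0.
2) **Selection:** Treat the groups one after another. For the current group, and for $j=1,\dots,L$, draw sweeps $x'$ from the current solution $x$ until one is accepted. Accept $x'$ with probability
$$\prod_{V\text{ in the group}}\frac{\bar P_j(x_V,x'_V)}{e^{C_1L}\bar P(x_V,x'_V)}.$$
The accepted sweep becomes the current solution.
3) **Completion:** Perform $\lceil\sqrt\kappa\rceil$ further sweeps, accepting each one.

The acceptance probability is at most 1 by (7). Given acceptance, the blocks of the current group move according to $\bar P_j$, and all other blocks move according to $\bar P$. Each trial succeeds with probability at least $e^{-C_1Lg}\ge M^{-1/2}$.

Since $g\ge\log M/(4C_1L)$, the number of accepted sweeps is
$$1+L\lceil q/g\rceil+\lceil\sqrt\kappa\rceil\le1+L+4C_1\kappa+\lceil\sqrt\kappa\rceil\le C_2\kappa.$$
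The expected total number of sweeps is at most $C_2N\sqrt M\le M/10$. We stop the search if it exhausts its budget before finishing, which has probability at most $1/10$.

Consider the search without this stopping rule. By Lemma 2, a given block ends outside $\Omega$ with probability at most $C_2\kappa\cdot\kappa^{-2}\le1/150$. By Markov's inequality, with probability at least $9/10$, at most $q/15$ blocks do so. In that case,
$$f\le qL/3+qL/15=2qL/5.$$
Thus, with probability at least $4/5$, the search ends in $A$ within its budget.

Now give the frame a small positive weight $w_s(1)$, and keep the same acceptance rule. The posterior and the law of the stopped search are continuous in this weight. If it is small enough, the probability of success is at least $3/4$, and (6) gives $\pi(A)\le e^{-c_0N/(100L)}$. Every $x\in A$ has $I(x)\ge-\log\pi(A)$. This proves (a).

For (b), define $L$ with $T$ in place of $\kappa$, and start from the labeling $x\equiv0$. By Lemma 2(b), each block is outside $\Omega$ at time $T$ with probability at most $1/T\le1/150$. After the same perturbation, $P^T(x,A)\ge3/4$ and $\pi(A)\le e^{-c_0N/(100L)}$. Some $z\in A$ then has the required ratio. ∎

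## IV. Application to the ESE Procedure

The complete procedure changes both $\phi$ and $v$. In this section, we make the following assumption.

**(H)** The parameter $\phi$ ranges over a compact set $\Phi\subset\mathbb R^d$, and, for all $s,e,\phi,\phi'$,
$$|\ell_s(e,\phi)|\le B,\qquad|\ell_s(e,\phi)-\ell_s(e,\phi')|\le B|\phi-\phi'|.$$

Constants may now depend on $\beta$, $K$, $B$, and $\Phi$. By the ESE procedure we mean the general one of [1, Sec. II], with exact maximum likelihood (ML) estimation over $\Phi$.

### A. Re-Estimation of the Parameters

Write $I_{\phi,v}$ for the value computed under the posterior for $(\phi,v)$, with any fixed fitness function. A *run* is a sequence of outputs $x_1,\dots,x_T$, each the parent of the next, drawn with a common $v$ and with parameters $\phi_1,\dots,\phi_T$ such that
$$H_{\phi_{j+1}}(x_j)\le H_{\phi_j}(x_j),\qquad j<T. \tag{8}$$
The ML step guarantees (8). In the variant with no omitted class [1, Sec. II-E1], every line of descent is therefore a run.

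*Theorem 4:* Assume (H), and let $2\le T\le cN/\log(MN)$. In any search with budget $M$, with probability at least $1-e^{-N/2}$, every run of length $T$ satisfies
$$\frac1T\sum_{j=1}^TI_{\phi_j,v}(x_j)\le\frac{CN}{\log T}.$$

*Proof:* Take a $1/N$-net of $\Phi$ with at most $(CN)^d$ points. Rounding $\phi$ to the net changes $H_\phi$ by at most $B$. It changes the kernel and the posterior by factors of at most $e^{2B}$, and hence the value by at most $2B$.

Fix $v$ and a sequence of $T$ net points. Denote the corresponding objects by $H_j,\pi_j,P_j,I_j$. Let $\mathcal E$ be the set of sequences in $\mathcal X^T$ such that
$$H_{j+1}(x_j)\le H_j(x_j)+2B\quad(j<T),\qquad\sum_jI_j(x_j)>\frac{C_*TN}{\log T}.$$
We claim that $\mathcal R_x(\mathcal E)\le e^{-N}$ for every $x$, provided that $C_*$ is large.

Suppose otherwise. Let $(X_j)$ have the law $\mathcal R_x(\cdot|\mathcal E)$, whose relative entropy with respect to $\mathcal R_x$ is less than $N$. Let $\mu_j$ be the law of $X_j$. Let $Q_j$ be that of $(X_{j-1},X_j)$, with cost measured against $P_j$. The chain rule and convexity give $\sum_{j=2}^TF(Q_j)\le N$.

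As in the free energy description of the EM algorithm [17], put
$$\Psi_j=E\big[H_j(X_j)+\log\mu_j(X_j)\big].$$
Then $|\Psi_j|\le CN$. The first condition defining $\mathcal E$ gives
$$D(\mu_{j-1}\|\pi_j)-D(\mu_j\|\pi_j)\le\Psi_{j-1}-\Psi_j+2B.$$
Since $T\le N$, summing (3) yields $\sum_j\Delta(Q_j)\le CN$. By (4) and the bound $D(\mu_1\|\pi_1)\le CN$,
$$\sum_{j=1}^TD(\mu_j\|\pi_j)\le\frac{CTN}{\log T}.$$
By (2), $E_{\pi_j}e^{I_j/2}\le2$. The variational inequality for relative entropy then gives
$$EI_j(X_j)\le2D(\mu_j\|\pi_j)+2\log2.$$
For large $C_*$, this contradicts the second condition defining $\mathcal E$. The claim follows.

Apply Lemma 1 with $\eta=e^{2B}$, and sum over the indices, the net points, and $v$. The total probability is at most
$$M^T(CN)^{dT}2^Ke^{2BT}e^{-N}\le e^{-N/2},$$
if $c$ is small. Undoing the rounding adds at most $2B$ to the average value. ∎

### B. Arbitrary Changes of the Allowed Classes

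Changing $v$ changes the target distribution abruptly, so the preceding argument does not apply across such changes. An elementary argument about a single sweep still gives an exponential lower bound, at every depth. The fitness function of [1] is
$$f(x)=\rho(x)+\min_\phi H_\phi(x),$$
$$\rho(x)=\sum_R\Big(\omega\sqrt N+2\log|R|+\log(1-1/N)\Big),$$
where $R$ ranges over the 8-connected regions of $x$ and $\omega\ge0$. Let $f_*$ be its minimum.

*Theorem 5:* Assume (H), let $\beta\ge1$, and let both sides of $G$ have length at least 3. In any search with budget $M$, with probability at least $1-CMe^{-cN}$, every nonconstant output $x$ satisfies
$$f(x)\ge f_*+cN(1+\omega\sqrt N).$$

*Proof:* Condition on the past of one sweep. If only one class is allowed, the output is constant. Otherwise, fix two allowed labels. Choose at least $N/25$ disjoint $3\times3$ tiles, and a $1/(2B)$-net of $\Phi$.

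For each net point $\psi$, prescribe a pattern on each tile. The center $s$ receives whichever of the two labels has the larger $\ell_s(\cdot,\psi)$, with ties broken arbitrarily. The other eight pixels receive the other label.

Each update produces its prescribed label with conditional probability at least $p_0=e^{-2B-8\beta}/K$. The indicators of these events therefore dominate independent Bernoulli variables with parameter $p_0$. By Chernoff's bound, outside an event of probability $Ce^{-cN}$, at least $cN$ tiles show their pattern, for every $\psi$ in the net.

For such an output $x$, let $\phi$ minimize $H_\phi(x)$, and take the nearest $\psi$. In each tile that shows its pattern for $\psi$, give the center the label of its neighbors. Each change lowers $\beta U$ by $8\beta$ and raises the likelihood term at $\phi$ by at most 1. It also merges a singleton into a region of at least eight pixels, so it changes $\rho$ by at most $3\log(9/8)-\omega\sqrt N$. Thus, each change lowers $\rho+H_\phi$ by at least $6+\omega\sqrt N$. A union bound over the $M$ sweeps completes the proof. ∎

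Suppose that neither the initial segmentation nor any constant segmentation is optimal. Under the hypotheses of Theorem 5, the ESE procedure then needs at least $e^{cN}$ explorations to find an optimum, with probability tending to 1. Conversely, each exploration allows all classes with probability at least $(2K)^{-K}$. It then produces a given optimum with probability at least $p_0^N$. The number of explorations needed is therefore $e^{\Theta(N)}$.

When $\omega=1$, we have $f_*\ge-CN$, and every constant segmentation has fitness at most $CN$. For large $N$ and subexponential $M$, every nonconstant output is then, with high probability, less fit than every one-class segmentation.

## V. Conclusion

For a hidden Potts model with fixed parameters, selection among $M$ sweeps gives sufficiently deep solutions a value of at most $CN/\log(N/\log M)$. For $\beta\ge1$, this order is attained over the range $N^C\le M\le e^{N/C}$. No choice of population size, schedule, or selection rule improves the upper bound.

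The results are asymptotic in the image size, and the constants are too crude to predict the experiments of [1]. The example uses a fitness function and a rule designed for the purpose. We do not know whether the bound is attained by the cubic-law fitness with the rule of [1], nor whether the order of $\delta$ in Corollary 1 is optimal.

## Appendix I

We prove Proposition 1. Let $\Gamma$ be a law of a pair $Z=(X,X')$. For $Q\ll\Gamma$, let $D(X'|X)$ be the $Q$-average of the relative entropy between the conditional laws of $X'$ given $X$ under $Q$ and under $\Gamma$. We use the same notation for other groups of variables. Say that $\Gamma$ *has constant* $\alpha$ if, for every such $Q$,
$$D(Q\|\Gamma)\le\alpha\big(D(X'|X)+D(X|X')\big). \tag{9}$$
For $\Gamma=\Pi$, the sum in parentheses is $\Delta(Q)$. The next lemma collects known facts; see [12, Lemma 3.2] for (b) and [15] for the method of (c).

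*Lemma 3:* (a) If $X$ and $X'$ are independent under $\Gamma$, then $\Gamma$ has constant 1.

(b) If laws of pairs $Z_i=(X_i,X_i')$ have constant $\alpha$, so does their product, with $X=(X_i)$ and $X'=(X_i')$.

(c) If $\Gamma$ has constant $\alpha$ and $g$ is a positive density, then $g\Gamma$ has constant $\alpha\max g/\min g$.

*Proof:* In (a), $D(Q\|\Gamma)$ is at least the sum of the relative entropies of the two marginals. By the chain rule, this is (9) with $\alpha=1$.

For (b), the chain rule, the hypothesis, and convexity give, in turn,
$$\begin{aligned}D(Q\|\Gamma)&=\sum_iD(Z_i|Z_{<i})\\&\le\alpha\sum_i\big(D(X_i'|X_i,Z_{<i})+D(X_i|X_i',Z_{<i})\big)\\&\le\alpha\sum_i\big(D(X_i'|X,X'_{<i})+D(X_i|X',X_{<i})\big).\end{aligned}$$
Convexity applies because the extra conditioning does not change the conditional laws under the product $\Gamma$. The last sum equals $D(X'|X)+D(X|X')$.

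For (c), let $h=dQ/d\Gamma$. The three entropies in (9) are infima of
$$E_\Gamma[h\log(h/a)-h+a]$$
over positive constants $a$, positive functions $a(X)$, and positive functions $a(X')$, respectively. By homogeneity, the inequality between these infima holds for every $h\ge0$. The integrand is nonnegative. Replacing $\Gamma$ by $g\Gamma$ therefore multiplies each infimum by a factor between $\min g$ and $\max g$. ∎

Put $W=w\otimes w$, and attach the pair $Z_s=(X_s,X'_s)$ to the pixel $s$. Use (1), and share each term of $U(x)$ equally between its two pixels. This gives
$$\Pi\propto W\exp\Big(\sum_su_s\Big),\qquad|u_s|\le b=12\beta, \tag{10}$$
where $u_s$ depends only on the $3\times3$ window centered at $s$.

*Lemma 4:* Let $V$ be a rectangle with sides at most $2^k$. Let $\Gamma\propto W_V\exp(\sum_{s\in\mathbb Z^2}u_s)$, where the sum is over the windows meeting $V$, $|u_s|\le b$, and $u_s$ depends only on the pixels of $V$ in the window at $s$. Then $\Gamma$ has constant $\exp(32b2^k)$.

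*Proof:* For $k=0$, there are nine terms. Lemma 3(a) and (c) give the constant $e^{18b}$.

For $k\ge1$, enclose $V$ in a square of side $2^k$ and cut the square into quadrants. At most $4(2^k+2)\le8\cdot2^k$ windows meet more than one quadrant. Deleting their terms leaves a product law. By induction and Lemma 3(b), it has constant $\exp(16b2^k)$. By Lemma 3(c), restoring the terms costs a factor of at most $\exp(16b2^k)$. ∎

*Proof (Proposition 1):* For $0\le j<L$, let $V_j$ be the set of pixels $(s_1,s_2)$ for which $\lfloor s_1/2\rfloor$ or $\lfloor s_2/2\rfloor$ is congruent to $j$ modulo $L$. It is a grid of strips of width two. Each pixel belongs to at most two of these sets.

Since $W$ is a product measure, Shearer's inequality gives
$$\sum_jD(Q_{V_j}\|W_{V_j})\le2D(Q\|W).$$
To see this, expand each term by the chain rule, and use convexity to condition on all earlier pixels.

By (10), $|\log(\Pi/W)|\le2bN$. At most $9|V_j|$ windows meet $V_j$, so $|\log(\Pi_{V_j}/W_{V_j})|\le18b|V_j|$. Averaging over $j$, we find a set $V=V_j$ with
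$$D(Q_V\|\Pi_V)\le\frac2LD(Q\|\Pi)+\frac{40bN}L. \tag{11}$$

The complement of $V$ consists of rectangles with sides less than $2L$. No window meets two of them, so they are independent under $\Pi$ given $Z_V$. By Lemmas 4 and 3(b), this conditional law has constant $e^{128bL}$. Hence,
$$\begin{aligned}D(Z_{V^c}|Z_V)&\le e^{128bL}\big(D(X'_{V^c}|X,X'_V)+D(X_{V^c}|X',X_V)\big)\\&\le e^{128bL}\Delta(Q),\end{aligned}$$
where the second inequality follows from the chain rule. Adding (11) gives
$$D(Q\|\Pi)\le\frac2LD(Q\|\Pi)+\frac{40bN}L+e^{128bL}\Delta(Q).$$
Since $2/L\le1/2$, the proposition follows. ∎

## Appendix II

We prove Proposition 2 by a Peierls argument. Counting the diagonal interactions allows it to reach $\beta=1$.

A *bond* is a horizontal or vertical pair of neighbors in the block. A *cell* is a $2\times2$ square of pixels, whose four *sides* are bonds. A bond lies in two cells, unless it lies along the border of the block. A pair is *broken* if its labels differ. Up to exchange of the two labels, a labeling corresponds to its set of broken bonds. The sets that arise are exactly those containing an even number of sides of every cell.

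Link two broken bonds if they are sides of the same cell. The connected classes are the *contours*. Each contour $\gamma$ is itself the set of broken bonds of a labeling, whose number of disagreeing pairs we denote by $U(\gamma)$. The cells of $\gamma$ are those having a side in $\gamma$. Distinct contours of a labeling have no cell in common.

Charge each cell with half the number of its broken sides, plus the number of its broken diagonals. The charge is 2 for two adjacent broken sides, 3 for two opposite sides, and 2 for four sides. Then $U$ is the sum of the charges, plus half the number of broken border bonds. In particular, $U$ is additive over contours. Erasing given contours is injective, so, for distinct $\gamma_1,\dots,\gamma_p$ and $\beta\ge1$,
$$\nu^0\{\gamma_1,\dots,\gamma_p\text{ are contours}\}\le\prod_ie^{-U(\gamma_i)}. \tag{12}$$

*Lemma 5:* Put $r=3e^{-2}+e^{-3}<0.46$. The sum of $e^{-U(\gamma)}$ over the contours with $k$ cells that contain a given border bond is at most $e^{-1}r^k$.

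*Proof:* Reveal the contour one cell at a time. Always take the first unexamined cell, in a fixed order, that has a side already known to belong to the contour. There are at most four possibilities for that cell, with charges 2, 2, 3, and 2. The $k$ choices determine the contour, so the charges contribute at most $r^k$. The border is a cycle, so the contour contains at least two border bonds. They contribute a factor of at most $e^{-1}$. ∎

*Proof (Proposition 2):* Put $m=\min\{S,L-S\}$. Let $m(\gamma)$ be its value for the labeling whose only contour is $\gamma$. Up to exchange of labels, a labeling is the sum modulo 2 of the labelings of its contours. Hence, $m\le\sum_\gamma m(\gamma)$. Only contours containing a bond of the last row contribute.

Let $\gamma$ have $k$ cells and contain the $i$th bond of the last row, where $1\le i<L$. Its cells are connected through their sides, so they occupy at most $k$ consecutive rows and $k$ consecutive columns of cells. There are two cases.

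1) All border bonds of $\gamma$ are in the last row. The two ends of that row then have the same label. Pixels of the row with the other label lie between its extreme broken bonds, so $m(\gamma)\le k-1$.
2) The contour reaches another side of the block. Then $k\ge\min\{i,L-i\}$. If it reaches the left or right side, the last row is constant outside the $k$ pixels nearest that side. If it reaches the first row, then $k\ge L-1$. In either situation, $m(\gamma)\le k$.

Let $\lambda>0$ satisfy $re^\lambda<1$. Expand the product of $1+(e^{\lambda m(\gamma)}-1)$ over the contours present, and apply (12). With Lemma 5, this gives
$$\begin{aligned}\log E_{\nu^0}e^{\lambda m}&\le\sum_\gamma e^{-U(\gamma)}\big(e^{\lambda m(\gamma)}-1\big)\\&\le La(\lambda)+2\sum_{i\ge1}\sum_{k\ge i}(re^\lambda)^k,\end{aligned}$$
where
$$a(\lambda)=e^{-1}\sum_{k\ge1}r^k\big(e^{\lambda(k-1)}-1\big).$$
The double sum is finite and does not depend on $L$. Moreover, $a(0)=0$ and
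$$a'(0)=\frac{r^2}{e(1-r)^2}<0.27<\frac13.$$
Fix $\lambda$ small enough that $c_0=\lambda/3-a(\lambda)$ belongs to $(0,1]$. Markov's inequality gives $\nu^0\{m\ge L/3\}\le Ce^{-c_0L}$, which is the assertion. ∎

## References

[1] F. Destrempes, M. Mignotte, and J.-F. Angers, "A stochastic method for Bayesian estimation of hidden Markov random field models with application to a color model," *IEEE Trans. Image Process.*, vol. 14, no. 8, 2005.

[2] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 6, no. 6, pp. 721–741, 1984.

[3] O. François, "Global optimization with exploration/selection algorithms and simulated annealing," *Ann. Appl. Probab.*, vol. 12, no. 1, pp. 248–271, 2002.

[4] A. Trouvé, "Cycle decompositions and simulated annealing," *SIAM J. Control Optim.*, vol. 34, no. 3, pp. 966–986, 1996.

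[5] D. Aldous and U. Vazirani, "'Go with the winners' algorithms," in *Proc. 35th IEEE Symp. Foundations of Computer Science*, 1994.

[6] C. Witt, "Runtime analysis of the $(\mu+1)$ EA on simple pseudo-Boolean functions," *Evol. Comput.*, vol. 14, no. 1, pp. 65–86, 2006.

[7] P. K. Lehre and X. Yao, "On the impact of mutation-selection balance on the runtime of evolutionary algorithms," arXiv:1012.3098.

[8] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein, "Time lower bounds for the Metropolis process and simulated annealing," arXiv:2312.13554.

[9] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Commun. Math. Phys.*, vol. 23, pp. 87–99, 1971.

[10] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," arXiv:2405.20849.

[11] F. Martinelli, "Lectures on Glauber dynamics for discrete spin models," in *Lecture Notes in Mathematics*, vol. 1717. Berlin: Springer, 1999.

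[12] P. Caputo and D. Parisi, "Block factorization of the relative entropy via spatial mixing," arXiv:2004.10574.

[13] Z. Chen, "Combinatorial approach for factorization of variance and entropy in spin systems," arXiv:2307.08212.

[14] A. Blanca and M. T. Rafid, "Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy," arXiv:2609.05750.

[15] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.*, vol. 46, pp. 1159–1194, 1987.

[16] L. E. Thomas, "Bound on the mass gap for finite volume stochastic Ising models at low temperature," *Commun. Math. Phys.*, vol. 126, pp. 1–11, 1989.

[17] R. M. Neal and G. E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, M. I. Jordan, Ed. Dordrecht: Kluwer, 1998, pp. 355–368.
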